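# A Short Proof of the Time-Uniform Error Bound for Gossip-Based Particle Filters Under Uniform Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Datta Gupta, Coates and Rabbat proved a time-uniform $L_p$ error bound for particle filters whose likelihoods are computed approximately by gossip. They assume an $m$-step uniform mixing condition, likelihoods bounded above and away from zero, bounded test functions, and a bounded relative error in the log-likelihood. This paper gives a short proof of their theorem under the same assumptions. One elementary inequality bounds the amplification of each local error by an increment of a bounded sequence, so the amplification factors telescope. Neither a forgetting theorem nor a separate uniform bound on the composite potential functions is needed. The only non-trivial result quoted is Hoeffding's lemma. The bound obtained is the original one multiplied by the mixing constant $\epsilon_M<1$, and the accompanying exponential inequality also follows.**

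***Index Terms*—Distributed particle filters, Feynman-Kac models, gossip algorithms, Harnack inequality, time-uniform error bounds.**

## I. Introduction

A particle filter tracks a hidden Markov state with a population of samples that are repeatedly weighted, resampled and moved. In a sensor network, the weight of a sample depends on measurements held at many nodes. The nodes can compute it by gossip, but finitely many exchanges give only an approximation. Every time step therefore adds a weighting error to the usual sampling error, and one needs to know that these errors do not build up.

Datta Gupta, Coates and Rabbat [1, Theorem 1] established this for uniformly mixing dynamics and likelihoods bounded above and away from zero. With $N$ particles and relative log-likelihood error at most $\delta$, the $L_p$ error for a bounded test function is $O(N^{-1/2}+\delta)$, uniformly in time and with explicit constants. Their proof imports three estimates from Del Moral's theory [2, Section 4.3]: a Lipschitz estimate for the non-linear filter semigroup, a uniform bound on the ratios of composite potential functions, and the geometric decay of the Dobrushin coefficients of auxiliary Markov kernels. It treats the gossip error by differentiating along a path of measures.

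We prove the theorem directly from its hypotheses. As in the classical analysis [2], [3], an error made at time $i$ reaches the final estimate multiplied by at most $g_i\omega_i$. The factor $g_i$ measures how unevenly later observations weight the states at time $i$, and $\omega_i\in[0,2]$ measures how much the final estimate depends on that state. The classical proofs estimate the two factors separately. We estimate only their product. A three-term chain of comparisons shows that, for all but the last $m$ time steps,

$$g_i\,\omega_i\le K(\omega_{i+m}-\omega_i),$$

where $m$ is the mixing lag and $K$ is explicit. Summing over $i$ gives uniformity in time. The gossip error is controlled by the fact that the logistic function has slope at most $1/4$.

Under the hypotheses of [1], this yields the $L_p$ bound of that paper for every $p\ge1$, $N\ge1$ and $m\ge1$, with $\epsilon_M^{-2}$ in place of $\epsilon_M^{-3}$. It also yields a tail bound that implies [1, Theorem 2].

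### A. Paper Organization

Section II sets up the model, and Section III states the hypotheses and the two theorems. Section IV contains all the proofs. Section V compares the argument with earlier ones and credits its ingredients. Section VI concludes.

### B. Notation

All functions are measurable. For a measure $\mu$, a kernel $M$ and a bounded function $f$, we write $\mu(f)=\int f\,\mathrm d\mu$, $Mf(x)=\int M(x,\mathrm dy)f(y)$ and $\operatorname{osc}(f)=\sup f-\inf f$. The supremum norm is $\|f\|_\infty$. For a random variable $Z$ and $1\le p<\infty$, we write $\|Z\|_p=\mathbb E\{|Z|^p\}^{1/p}$.

## II. Background and Problem Formulation

### A. The Feynman-Kac Model

The state $X_t\in E_t$ is a Markov chain with initial law $\eta_0$ and transition kernels $M_t$ from $E_{t-1}$ to $E_t$. The observations are held fixed. They enter through potential functions $G_t:E_t\to(0,1]$, which are proportional to the likelihoods. For $i\le j$, define

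$$Q_{i,j}f(x)=\mathbb E\Big\{f(X_j)\prod_{l=i}^{j-1}G_l(X_l)\,\Big|\,X_i=x\Big\}.\tag{1}$$

Thus $Q_{i,i}$ is the identity, $Q_{i-1,i}f=G_{i-1}M_if$, and $Q_{i,j}Q_{j,t}=Q_{i,t}$. The exact predictive distribution $\eta_t$ and the one-step filter map $\Phi_i$ are

$$\eta_t(f)=\frac{\eta_0(Q_{0,t}f)}{\eta_0(Q_{0,t}1)},\qquad \Phi_i(\mu)(f)=\frac{\mu(G_{i-1}M_if)}{\mu(G_{i-1})}.\tag{2}$$

### B. Particle Approximation and Consensus-Induced Error

The network holds particles $\xi_i^1,\dots,\xi_i^N$ with empirical measure $\widehat\eta_i^N$. Gossip supplies a positive approximation $\widehat G_i$ of $G_i$, which may be random. Let $\widehat\Phi_i$ be the map in (2) with $\widehat G_{i-1}$ replacing $G_{i-1}$. Put $\nu_0=\widehat\nu_0=\eta_0$ and

$$\nu_i=\Phi_i(\widehat\eta_{i-1}^N),\qquad \widehat\nu_i=\widehat\Phi_i(\widehat\eta_{i-1}^N),\qquad i\ge1.$$

Let $\mathcal F_i$ be generated by the particles and the gossip outcomes up to and including time $i$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{i-1}$, the particles at time $i$ are drawn independently from $\widehat\nu_i$. This is the filter of [1, equation (5)].

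The proofs use only that the particles are conditionally independent and that their conditional laws average to $\widehat\nu_i$. They therefore also cover the retain-or-replace selection rule of [1, Section II-B].

## III. Bounds on the Propagated Error

### A. Regularity Conditions and Assumptions

The hypotheses are those of [1].

- Condition $(M)^{(m)}$: There are an integer $m\ge1$ and $\epsilon_M\in(0,1)$ such that the kernels $M_{i,i+m}=M_{i+1}\cdots M_{i+m}$ satisfy
$$M_{i,i+m}(x,\cdot)\ge\epsilon_M M_{i,i+m}(y,\cdot)\qquad(i\ge0,\ x,y\in E_i).$$
- Condition $(G)$: There is $\epsilon_G>0$ with $\epsilon_G\le G_i\le1$ for every $i$.
- Condition $(h)$: Every test function $h_t$ satisfies $\|h_t\|_\infty\le1$.

*Assumption 1:* For some $\delta\in[0,1)$ and every $i$, almost surely,
$$|\log\widehat G_i-\log G_i|\le\delta\,|\log G_i|\quad\text{on }E_i.$$

We use the constants

$$\Delta=\delta|\log\epsilon_G|,\qquad K=\frac1{\epsilon_M^2\,\epsilon_G^{2m-1}},\qquad \epsilon_1=2mK.$$

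Assumption 1 is needed only through its consequence $|\log\widehat G_i-\log G_i|\le\Delta$.

### B. Main Results

**Theorem 1:** Under Conditions $(M)^{(m)}$, $(G)$, $(h)$ and Assumption 1, for all $p\ge1$ and $N\ge1$,

$$\sup_{t\ge0}\big\|[\widehat\eta_t^N-\eta_t](h_t)\big\|_p\le\epsilon_1\left(\frac{2c(p)^{1/p}}{\sqrt N}+\delta|\log\epsilon_G|\right),$$

where $c(1)=1$ and $c(p)=2^{-p/2}p\,\Gamma(p/2)$ for $p>1$.

Theorem 1 of [1] is this inequality, with the same $c(p)$, but with $\epsilon_1$ replaced by the larger constant $\epsilon_0=2m/(\epsilon_M^3\epsilon_G^{2m-1})=\epsilon_1/\epsilon_M$.

**Theorem 2:** Under the same hypotheses, for all $s>0$ and $N\ge1$,

$$\sup_{t\ge0}\mathbb P\Big\{\big|[\widehat\eta_t^N-\eta_t](h_t)\big|\ge\epsilon_1\big(\delta|\log\epsilon_G|+s\big)\Big\}\le2e^{-Ns^2/2}.$$

## IV. Analysis

The hypotheses of Section III-A are in force throughout. Fix $t\ge0$. For $0\le i\le t$, set

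$$u_i=Q_{i,t}h_t,\qquad v_i=Q_{i,t}1.$$

By (1), $|u_i|\le v_i$ and $\epsilon_G^{t-i}\le v_i\le1$. Define the deterministic numbers

$$a_i=\inf\frac{u_i}{v_i},\qquad b_i=\sup\frac{u_i}{v_i},\qquad \omega_i=b_i-a_i\in[0,2],\qquad g_i=\frac{\sup v_i}{\inf v_i}.$$

### A. Preliminary Results

The first lemma is the only place where mixing is used.

**Lemma 1:** $\displaystyle\sum_{i=0}^t g_i\omega_i\le4mK=2\epsilon_1$.

*Proof:* Suppose $j=i+m\le t$, and write $Q=Q_{i,j}$ and $M=M_{i,j}$. For bounded $f\ge0$, (1) and Condition $(G)$ give

$$\epsilon_G^{m-1}\,G_i\,Mf\le Qf\le G_i\,Mf.\tag{3}$$

Hence, for all $x,y,z\in E_i$,

$$\frac{Qf(x)}{Qv_j(y)}\le\frac1{\epsilon_G^m}\,\frac{Mf(x)}{Mv_j(y)}\le\frac1{\epsilon_G^m\epsilon_M^2}\,\frac{Mf(z)}{Mv_j(z)}\le K\,\frac{Qf(z)}{Qv_j(z)}.\tag{4}$$

The middle step applies Condition $(M)^{(m)}$ to the numerator and to the denominator. The outer steps use (3), and $G_i(z)$ cancels in the last one.

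Apply (4) to the non-negative functions $f=u_j-a_jv_j$ and $f=b_jv_j-u_j$. Since $Qu_j=u_i$ and $Qv_j=v_i$, taking the infimum over $z$ gives

$$\frac{u_i(x)-a_jv_i(x)}{v_i(y)}\le K(a_i-a_j),\qquad \frac{b_jv_i(x)-u_i(x)}{v_i(y)}\le K(b_j-b_i).$$

Add these and take the supremum over $x$ and $y$, to get $g_i\omega_j\le K(\omega_j-\omega_i)$. In particular $\omega_i\le\omega_j$, so

$$g_i\omega_i\le K(\omega_{i+m}-\omega_i),\qquad 0\le i\le t-m.\tag{5}$$

The right-hand side telescopes along each residue class modulo $m$, so these indices contribute at most $2mK$. There are at most $m$ other indices. Each has $t-i<m$, and hence $g_i\omega_i\le2\epsilon_G^{-(m-1)}\le2K$. ∎

The second lemma bounds the two errors made in a single step.

**Lemma 2:** Let $\varphi$ be a bounded function on $E_i$ that is determined by $\mathcal F_{i-1}$, with $\operatorname{osc}(\varphi)\le L$ for a constant $L$.

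(a) The sampling error $Z=[\widehat\eta_i^N-\widehat\nu_i](\varphi)$ satisfies, for all real $\theta$ and all $p\ge1$,
$$\mathbb E\{e^{\theta Z}\}\le e^{\theta^2L^2/(8N)},\qquad \|Z\|_p\le \frac{L\,c(p)^{1/p}}{\sqrt N}.$$

(b) The gossip error satisfies $|[\widehat\nu_i-\nu_i](\varphi)|\le L\Delta/2$ almost surely.

*Proof:* The case $L=0$ is trivial. After shifting and scaling, we may assume that $L=1$ and $0\le\varphi\le1$.

(a) Hoeffding's lemma [4] states that a centered random variable $Y$ with values in an interval of length $\ell$ satisfies $\mathbb E\{e^{\theta Y}\}\le e^{\theta^2\ell^2/8}$. Given $\mathcal F_{i-1}$, $Z$ is a sum of $N$ independent such variables with $\ell=1/N$. This proves the first bound. Markov's inequality with $\theta=\pm4Ns$ then gives $\mathbb P\{|Z|\ge s\}\le2e^{-2Ns^2}$, so

$$\mathbb E\{|Z|^p\}\le\int_0^\infty2p\,s^{p-1}e^{-2Ns^2}\,\mathrm ds=p\,\Gamma(p/2)\,(2N)^{-p/2}.$$

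This is the second bound for $p>1$. For $p=1$, use $\|Z\|_1\le\|Z\|_2$ and $c(2)=1$.

(b) There is nothing to prove for $i=0$. For $i\ge1$, let $\pi$ and $\widehat\pi$ be the probability measures obtained by reweighting $\mu=\widehat\eta_{i-1}^N$ with $G_{i-1}$ and $\widehat G_{i-1}$. If $0<\mu(A)<1$, then

$$\pi(A)=\sigma\big(\log\mu(G_{i-1}1_A)-\log\mu(G_{i-1}1_{A^c})\big),\qquad \sigma(y)=\frac1{1+e^{-y}}.$$

Replacing $G_{i-1}$ by $\widehat G_{i-1}$ moves each logarithm by at most $\Delta$. Since $0\le\sigma'\le1/4$, we get $|\widehat\pi(A)-\pi(A)|\le\Delta/2$. If $\mu(A)\in\{0,1\}$, the difference is zero. The claim follows from

$$[\widehat\nu_i-\nu_i](\varphi)=[\widehat\pi-\pi](M_i\varphi)=\int_0^1[\widehat\pi-\pi]\big(\{M_i\varphi>s\}\big)\,\mathrm ds.\qquad∎$$

### B. Proof of Theorem 1

For $0\le i\le t$, let $r_i=\nu_i(u_i)/\nu_i(v_i)$. This number lies in $[a_i,b_i]$ and is $\mathcal F_{i-1}$-measurable. Also let $r_{t+1}=\widehat\eta_t^N(h_t)$. By (2),

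$$r_0=\eta_t(h_t),\qquad r_{i+1}=\frac{\widehat\eta_i^N(u_i)}{\widehat\eta_i^N(v_i)}\quad(0\le i\le t).$$

Consider the function

$$\varphi_i=\frac{u_i-r_iv_i}{\inf v_i}=\frac{v_i}{\inf v_i}\Big(\frac{u_i}{v_i}-r_i\Big).$$

The first factor lies in $[1,g_i]$. The second lies in $[a_i-r_i,\,b_i-r_i]$, an interval of length $\omega_i$ that contains $0$. Hence $\operatorname{osc}(\varphi_i)\le g_i\omega_i$. Moreover, $\nu_i(\varphi_i)=0$ by the choice of $r_i$. With $Z_i=[\widehat\eta_i^N-\widehat\nu_i](\varphi_i)$, Lemma 2(b) gives

$$|r_{i+1}-r_i|=\frac{|\widehat\eta_i^N(u_i-r_iv_i)|}{\widehat\eta_i^N(v_i)}\le\big|[\widehat\eta_i^N-\nu_i](\varphi_i)\big|\le|Z_i|+\frac{\Delta}{2}\,g_i\omega_i.$$

Sum over $i$ and use Lemma 1. Almost surely,

$$\big|[\widehat\eta_t^N-\eta_t](h_t)\big|\le\sum_{i=0}^t|Z_i|+\epsilon_1\Delta.\tag{6}$$

By Lemmas 2(a) and 1,

$$\sum_{i=0}^t\|Z_i\|_p\le\frac{c(p)^{1/p}}{\sqrt N}\sum_{i=0}^tg_i\omega_i\le\frac{2\epsilon_1c(p)^{1/p}}{\sqrt N}.$$

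Minkowski's inequality applied to (6) gives the stated bound, which does not depend on $t$. ∎

### C. Proof of Theorem 2

Let $W=\sum_i|Z_i|/(2\epsilon_1)$. Note that $Z_i=0$ when $\omega_i=0$. By Lemma 1, $W$ is therefore a convex combination, with deterministic weights, of $0$ and the variables $|Z_i|/(g_i\omega_i)$ for which $\omega_i>0$. Convexity, the inequality $e^{|y|}\le e^y+e^{-y}$ and Lemma 2(a) give

$$\mathbb E\{e^{\theta W}\}\le2e^{\theta^2/(8N)},\qquad\theta>0.$$

By (6), the event in the theorem implies $W\ge s/2$. Markov's inequality with $\theta=2Ns$ bounds its probability by $2e^{-Ns^2/2}$. ∎

This implies the exponential inequality of [1]. Fix $\epsilon>0$ and put $x=\sqrt N\epsilon\Delta$. Theorem 2 of [1] bounds the probability of an error of at least $(1+\epsilon)\epsilon_0\Delta$ by

$$(1+\sqrt{2\pi}\,x)\,e^{-x^2/8},\tag{7}$$

where we read the factor printed there as $\log|\epsilon_G|$ as $|\log\epsilon_G|$. If $x\le1/2$, then $e^{x^2/8}\le1+x$, so (7) is at least $1$. If $x>1/2$, then (7) exceeds $2e^{-x^2/2}$. The latter is a valid bound by our Theorem 2 with $s=\epsilon\Delta$, because $\epsilon_1<\epsilon_0$.

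## V. Discussion and Related Work

Writing the global error as a sum of propagated local errors goes back to Del Moral and Guionnet [3], and the method is developed in [2, Chapter 7]. The increments $r_{i+1}-r_i$ in Section IV-B are this decomposition in scalar form, and the reduction to a sum like $\sum_i g_i\omega_i$ is also known. Giraud and Del Moral [5, equation (1.10)], for example, state such a bound for exact likelihoods, with a Dobrushin coefficient in the role of $\omega_i$. The closest earlier results are [2, Theorem 7.4.4], its extension to intermittent approximations by Oreshkin and Coates [6], and [1] itself.

The present proof differs in how this sum is bounded. The route followed in [1], [2], [6] first shows that $g_i$ is uniformly bounded. It then represents $u_i/v_i$ through a product of auxiliary Markov kernels, proves a minorization for those kernels, deduces geometric decay of their Dobrushin coefficients, and sums a geometric series. The textbook treatment of Cappé, Moulines and Rydén [7] likewise passes through forgetting, and Le Gland and Oudjane [8] obtain the required contraction from the Hilbert projective metric. Lemma 1 replaces these stages with the single comparison (4), used twice. The inequalities in its proof do imply forgetting, but we never need to derive or use that consequence.

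The smaller constant is a by-product. The cubic dependence on the mixing ratio from [2] is still quoted in recent work [9, Lemma 2.3]. We do not claim, however, that the quadratic dependence is beyond the classical route, for which sharper forgetting rates than the one used in [1] are available [7, Section 4.3].

The other ingredients also have precedents. Inequality (4) is of Harnack type. Applying such an inequality to the gaps between a function and its two extremes is a classical device, familiar from Moser's regularity argument [10] and closely related to Hopf's oscillation inequality for positive operators [11]. Our contribution is to keep the three points $x,y,z$ distinct, so that the device bounds the entire amplification factor by a telescoping increment. We are not aware of (5) in the particle filtering literature. Lemma 2(a) is the computation of [6, Lemma 1], included for completeness. Lemma 2(b) is a form of the known comparison between total variation and the Hilbert metric (see [8], and [12] for a sharp version). It replaces the interpolation argument of [1, Lemma 4].

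Condition $(M)^{(m)}$ is restrictive on non-compact spaces, and other work aims to relax it. Van Handel [13] proves time-average consistency without a rate. Del Moral and Gerber [14] bound the global error by the largest local error, up to a logarithmic factor, for models confined by their potential functions. Del Moral, Gerber and Jasra [15] obtain the time-uniform rate $N^{-1/2}$ for time-homogeneous models under Lyapunov and ground-state conditions. The last two papers use exponential stability of the exact flow, and they cover models to which our argument does not apply.

## VI. Concluding Remarks

Under uniform mixing and two-sided bounds on the potential functions, the time-uniform error bound for gossip-based particle filters follows from one deterministic telescoping estimate and two one-step estimates. The argument keeps the hypotheses of [1] and improves its constant by the factor $\epsilon_M$.

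Lemma 1 involves neither the particles nor the gossip protocol. To treat another approximation scheme for the same class of models, it is therefore enough to prove a counterpart of Lemma 2 for that scheme.
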